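# When Is Greedy Load Management Optimal in Anycast-based CDNs?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an anycast Content Distribution Network (CDN), a request that one node keeps at the edge may land on another node's proxy. The greedy heuristic of FastRoute ignores this coupling. We ask what, if anything, it optimizes. In the fluid model of Sinha et al., let an offloaded request cost $1$, let a unit of overload cost $p$, and let $\alpha$ be the smallest self-correlation. Overload is netted over time, and the benchmark is a centralized controller that solves the instantaneous problem exactly at every moment. For $p\ge1/\alpha$, fixed routing, any number of nodes and arbitrary bounded time-varying demand, we prove that the asymptotic competitive ratio of the heuristic is exactly $\max\{1,(1-\alpha)p\}$. On no correlation matrix can a policy do better if each node knows only its own traffic and capacity, even if it also knows the matrix. The heuristic is asymptotically optimal if and only if $1/\alpha\le p\le1/(1-\alpha)$. For $p=2$ and at least three nodes, its worst-case regret over a horizon $t$ is $\Theta(\log t)$ for $\alpha>1/2$, $\Theta(\sqrt{t\log t})$ for $\alpha=1/2$, and $\Theta(t)$ for $\alpha<1/2$. We also treat sufficiently large finite buffers, stale DNS answers and adversarial changes of routing.

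## 1. Introduction

A layered anycast CDN such as FastRoute [2] controls load through DNS. Each node decides what fraction of its DNS queries to send to a distant data center. The remaining requests go to the edge layer, where Internet routing chooses the proxy. A node therefore controls only part of the load on its own proxy, and it adds load to proxies that it cannot observe.

Sinha, Mani, Liu, Flavel and Maltz [1] model this coupling by a stochastic matrix and study two algorithms. The first is a dual method that optimizes a convex cost for constant demand. It needs entries of the matrix and special *FastControl* packets. The second is the greedy heuristic used in production, in which a node offloads more when its own proxy is overloaded and less otherwise. They do not expect the heuristic to be optimal, and they judge it instead by whether it avoids uncontrollable overload. Their sharpest result is that two nodes avoid it, with equal capacities, when both self-correlations exceed $1/2$.

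We ask a different question: *is there a natural cost that the heuristic minimizes, and how much can any policy without coordination improve on it?* Low [3] asked the first half of this question about TCP. A TCP source, however, receives feedback from every link it uses, whereas an anycast node hears from only one of the proxies it loads.

The closest earlier results are due to Agner et al. [4] and Agner and Rantzer [5]. They show that decentralized PI controllers with M-matrix coupling, or a nonlinear analogue of it, converge to an equilibrium that minimizes a weighted $\ell_1$ error. Their weights are determined by diagonal dominance, and the static argument in Section 3.1 is the same idea with the opposite sign of coupling. Their theorems assume constant disturbances, and [4] leaves even slowly varying disturbances open. We allow arbitrary variation, for which there is no equilibrium to converge to. We also give exact ratios when dominance fails, together with matching lower bounds.

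Guarantees for arbitrary arrivals are known for Lyapunov scheduling [6] and for online learning with long-term constraints [7]. In those methods a decision uses the state of the constraints that it affects, which is the information missing here. Efficiency without convergence is also a theme of work on games [9, 10]. Our potential function borrows an idea from Dupuis and Ishii [11] and Dupuis and Ramanan [12], who study the Skorokhod problem through convex functions that are flat in the directions of uncontrolled pushes.

Our contributions are the following.

- In Section 3 we construct a polyhedral potential and prove a sample-path comparison theorem. It covers every rule that admits traffic when its own backlog is low and offloads when it is high.
- In Section 4.1 we find the exact competitive ratio of the heuristic for every correlation matrix and all linear prices under which a node gains nothing by overloading itself. No local policy has a smaller ratio. We also characterize the linear costs for which the heuristic is optimal.
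- In Section 4.2 we determine its worst-case regret at $p=2$ up to absolute constants, uniformly in the self-correlation, the horizon and the number $N\ge3$ of nodes.
- In Sections 4.3 and 4.4 we obtain a bounded additive term for a queue-driven variant with large enough buffers, and the exact ratio under adversarial routing with uniform prices.

All proofs are in the Appendix and are self-contained.

## 2. System Model

**Nodes and routing.** We use the fluid model of [1]. There are $N$ nodes, and proxy $i$ has capacity $T_i>0$. Demand arrives at the DNS server of node $i$ at rate $A_i(t)\ge0$. It is measurable, satisfies $\sum_iA_i(t)\le\bar A$, and is otherwise arbitrary.

Node $i$ admits a fraction $x_i(t)\in[0,1]$ to the edge layer. We write $y_i=A_ix_i$ for the admitted rate and $f_i=A_i-y_i$ for the offloaded rate. A fraction $C_{ij}$ of the traffic admitted by node $i$ lands on proxy $j$, so the loads are
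$$S=C^{\mathsf T}y .$$
The *correlation matrix* $C$ is row-stochastic with positive diagonal. The entries $C_{ii}$ are the *self-correlations*. The matrix is constant except where we write $C(s)$.

**Backlog.** Each proxy has an absolutely continuous balance $q_i(t)\in[-K,K]$ with $q_i(0)\le0$ and
$$\dot q_i=S_i-T_i+\iota_i-o_i .\tag{1}$$
The idling rate $\iota_i\ge0$ vanishes unless $q_i=-K$. The drop rate $o_i\ge0$ vanishes unless $q_i=K$. We use two cases.

- *Averaged model.* Here $K=\infty$ and $q(0)=0$, so $q_i(t)=\int_0^t(S_i-T_i)$. Overload is netted over time, as in Theorem 4.2 of [1]. This is the default.
- *Buffered model.* Here $K<\infty$ and $q_i(0)=-K$. Then $q_i+K$ is the content of a buffer of size $2K$, and $o_i$ counts dropped requests.

**The greedy heuristic.** The control law of [1] is
$$\dot x_i=-\beta x_i(1-x_i)(S_i-T_i),\tag{2}$$
with gain $\beta>0$. We start it at $x_i(0)=1/2$. In the averaged model it integrates to
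$$x_i=\frac1{1+e^{\beta q_i}}.\tag{3}$$

More generally, for $L>0$ and $\varepsilon\ge0$, call a policy *$(L,\varepsilon)$-greedy* if at almost all times
$$q_i\le-L\ \Rightarrow\ x_i\ge1-\varepsilon,\qquad\quad q_i\ge L\ \Rightarrow\ x_i\le\varepsilon .$$
Nothing is required when $|q_i|<L$. By (3), the heuristic is $(L,e^{-\beta L})$-greedy for every $L>0$.

**Local policies.** A policy is *local* if $x_i(t)$ depends only on $t$, the capacity $T_i$, the history of $A_i$ and $S_i$, the matrix $C$, the prices defined below, and a random seed that the nodes may share. We assume that a policy determines its trajectory uniquely. The heuristic is local, and it uses neither $C$ nor the prices.

## 3. An Optimization Framework

### 3.1 Motivation: an uncontrollable overload can be optimal

Take two nodes with $C_{11}=C_{22}=0.6$, demands $A=(1,1)$ and capacities $T=(0.7,0.3)$. The heuristic has the stable steady state $x=(1,0)$. Proxy 2 then carries load $0.4$, although node 2 offloads everything. This is an uncontrollable overload in the sense of [1].

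Now charge $1$ per offloaded request and $2$ per unit of overload. This state costs $1.2$ per unit time. Any decision $y\in[0,1]^2$ costs at least
$$2-y_1-y_2+2(0.4y_1+0.6y_2-0.3)=1.4-0.2y_1+0.2y_2\ge1.2 .$$
So the heuristic has found the optimum.

The reason is general. Give each overloaded proxy the price $2$ and each underloaded proxy the price $0$. Suppose $C_{ii}\ge1/2$. A request admitted at node $i$ then costs at least $1$ if proxy $i$ is overloaded, and at most $1$ if it is underloaded, whatever the state of the other proxies.

This argument does not handle a node that hovers near capacity while demand moves. Such a node may admit and offload at the wrong moments indefinitely, and its errors spill onto its neighbours. The main task is to bound the total effect of these errors.

### 3.2 Mathematical formulation

Offloading at node $i$ has price $d_i>0$, and overload at proxy $i$ has price $p_i>0$. Write $P=\sum_ip_i$, $\bar p=\max_ip_i$ and $\underline p=\min_ip_i$. The cost of a policy is
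$$J(t)=\sum_i\Big(d_i\int_0^tf_i+p_i\int_0^to_i+p_i\,q_i(t)^+\Big).\tag{4}$$
The benchmark is
$$\mathrm{OPT}(t)=\int_0^t\min_{0\le y\le A(s)}\sum_i\Big(d_i(A_i(s)-y_i)+p_i\big((C^{\mathsf T}y)_i-T_i\big)^+\Big)\,ds .\tag{5}$$
The inner problem is a piecewise-linear version of the problem $\mathbf P_1$ of [1], with the capacity constraint replaced by a penalty. The benchmark solves it afresh at each instant, with full information.

A policy is *$r$-competitive* if $\mathbb E J(t)\le r\,\mathrm{OPT}(t)+o(t)$ for every choice of capacities and bounded demands. *Uniform prices* means $d_i=1$ and $p_i=p$ for all $i$.

**Discussion.** For constant demand, $\mathrm{OPT}(t)$ equals the minimum of $J(t)$ over all schedules in the averaged model, because $J(t)$ depends only on the time average of $y$. For varying demand, the policy may net overload against idle time and the benchmark may not. This convention is usual for long-term constraints [7].

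Some such handicap is unavoidable (compare [8]). Take one node with $T=1$, $d=1$, $p=2$, and demand $2$ on $[0,t]$ followed by zero demand. A schedule that admits $t+z$ in total exceeds the smallest possible $J(t)$ by $|z|$, and the smallest possible $J(2t)$ by at least $t-z$. One of these is at least $t/2$.

We can nevertheless give the benchmark a buffer. A *schedule with buffer $b\ge0$* consists of measurable rates $0\le y^*\le A$ and $\iota^*,o^*\ge0$, and backlogs $Q^*_i\in[0,b]$, with
$$\dot Q^*=C^{\mathsf T}y^*-T+\iota^*-o^*,\qquad Q^*(0)=0 .$$
It may be chosen with knowledge of the future. With $f^*=A-y^*$, its two costs are
$$D^*(t)=\sum_id_i\int_0^tf_i^*,\qquad O^*(t)=\sum_ip_i\int_0^to_i^* .$$
For $b=0$, the minimum of $D^*+O^*$ is $\mathrm{OPT}$. It is attained by taking the lexicographically smallest minimizer in (5).

### 3.3 The potential function

Call a nonnegative $N\times N$ matrix $M$ a *reference matrix with margin $\delta\in(0,1]$* if, for every $i$,
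$$\sum_{j\ne i}M_{ij}p_j\le d_i\le M_{ii}p_i,\qquad\quad\sum_{j\ne i}M_{ij}p_j\le(1-\delta)M_{ii}p_i .\tag{6}$$

> **Lemma 3.1.** Let $M$ satisfy (6) and let $\Lambda>0$. There is a vector $\ell>0$ such that
> $$V(e)=\max_{0\le\lambda\le p}\Big\{\lambda\cdot e-\sum_k\ell_k\big|(M\lambda)_k-d_k\big|\Big\},\qquad e\in\mathbb R^N,\tag{7}$$
> has the following properties. In (b) and (c), $\lambda$ is any maximizer at $e$.
>
> (a) $V(e)\ge\sum_ip_ie_i^+-\Lambda P/\delta$ for all $e$, and $V(e)\le0$ for $e\le0$.
>
> (b) If $e_i>-\Lambda$, then $(M\lambda)_i\ge d_i$. If $e_i<\Lambda$, then $(M\lambda)_i\le d_i$.
>
> (c) Put $H=2\Lambda P/(\delta\underline p)-\Lambda$. If $e_i>H$, then $\lambda_i=p_i$. If $e_i<-H$, then $\lambda_i=0$.

**Proof.** See Appendix A.1.

**Discussion.** The vector $\lambda$ plays the role of the dual variables in [1]. For $M=C$, the number $(M\lambda)_i$ is the analogue of the scalar that FastControl packets deliver to node $i$. Property (b) says that prices can be chosen so that each node's own backlog already tells it how this scalar compares with $d_i$. In the slab $|e_i|<\Lambda$ the two are equal, so the node's action there does not matter. The prices appear only in the analysis.

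### 3.4 The comparison theorem

> **Theorem 3.2.** Let the routing $C(s)$ be measurable, let $M$ satisfy (6), and let $r\ge1$. Suppose that $M\le C(s)$ entrywise and that, for all $s$, $i$ and $0\le\lambda\le p$,
> $$(M\lambda)_i\le d_i\ \Rightarrow\ (C(s)\lambda)_i\le r\,d_i .\tag{8}$$
> Let $b\ge0$, and consider an $(L,\varepsilon)$-greedy policy with $2(L+b)P/(\delta\underline p)\le K\le\infty$. Then, for every $t$ and every schedule with buffer $b$,
> $$J(t)\le rD^*(t)+O^*(t)+\frac{(L+2b)P}{\delta}+\varepsilon\,\bar p\,\bar A\,t .$$

**Proof.** See Appendix A.2.

## 4. The Greedy Load-Management Heuristic

### 4.1 The exact competitive ratio

Our upper bounds assume that a node gains nothing by overloading its own proxy:
$$C_{ii}\,p_i\ge d_i\qquad\text{for all }i.\tag{9}$$
Define
$$\rho=\max\Big\{1,\ \max_i\frac{\sum_{j\ne i}C_{ij}p_j}{d_i}\Big\},\qquad\kappa=\max_i\frac{\sum_{j\ne i}C_{ij}p_j}{C_{ii}p_i}.$$
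Under (9) we have $\kappa\le\rho$.

For uniform prices and $\alpha=\min_iC_{ii}$, condition (9) reads $p\ge1/\alpha$, and
$$\rho=\max\{1,(1-\alpha)p\},\qquad\kappa=(1-\alpha)/\alpha .$$
In that case $\kappa<\rho$ whenever $\alpha>1/2$ or $p>1/\alpha$.

> **Theorem 4.1.** Assume (9). For every $r\ge\rho$ with $r>\kappa$, and every $t>1$, the heuristic (2) satisfies
> $$J(t)\le r\,\mathrm{OPT}(t)+\frac{rP}{\beta(r-\kappa)}\log t+\bar p\bar A .\tag{10}$$
> Hence $J(t)\le\rho\,\mathrm{OPT}(t)+O(\sqrt{t\log t})$. If $\kappa<\rho$, the additive term is $O(\log t)$.

**Proof.** See Appendix A.3.

The matching lower bound does not need (9).

> **Theorem 4.2.** (a) For every correlation matrix and all prices, no local policy is $r$-competitive with $r<\rho$.
>
> (b) For uniform prices and every $\alpha\in(0,1)$, there is a three-node network with smallest self-correlation $\alpha$ on which this remains true even if every node knows all the capacities.
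>
> Both parts use only constant demands.

**Proof.** See Appendix A.4.

Thus, under (9), the heuristic attains the best ratio of any local policy, *matrix by matrix*. Measuring $C$, knowing the prices and sharing randomness cannot lower the ratio.

> **Corollary 4.3.** The heuristic (2) is $1$-competitive if and only if
> $$\sum_{j\ne i}C_{ij}p_j\le d_i\le C_{ii}p_i\qquad\text{for all }i .$$
> For uniform prices this is the condition $1/\alpha\le p\le1/(1-\alpha)$.

**Proof.** See Appendix A.4.

The interval is nonempty exactly when $\alpha\ge1/2$, and it then contains $p=2$. At that price, the cost is total demand minus the quantity "requests served less requests in overload". So when all self-correlations are at least $1/2$, the heuristic maximizes this net throughput up to $o(t)$. In particular, up to $o(t)$ it serves at least as many requests as any centralized schedule that never overloads a proxy.

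### 4.2 Regret near self-correlation one half

Take $d_i=1$, $p_i=2$ and $\beta=1$. Let $\mathcal R(\alpha,N,t)$ be the supremum of $J(t)-\mathrm{OPT}(t)$ under (2). The supremum is over all $N$-node matrices with self-correlations at least $\alpha$, all capacities, and all demands with $A_i\le3$.

> **Theorem 4.4.** There are absolute constants $c_1,c_2,t_0>0$ such that, for all $\alpha\in(0,1]$, $N\ge3$ and $t\ge t_0$,
> $$c_1N\varphi\le\mathcal R(\alpha,N,t)\le c_2N\varphi,\qquad\varphi=(1-2\alpha)^+t+\min\Big\{\sqrt{t\log t},\ \frac{\log t}{(2\alpha-1)^+}\Big\},$$
> where division by zero gives $\infty$.

**Proof.** See Appendix A.5.

The rate $\sqrt{t\log t}$ comes from a ring of three nodes. A node with $q_i<0$ holds credit, in the form of capacity that it has left unused. Suitable demands pass this credit around the ring, multiplying it by $((1-\alpha)/\alpha)^2$ at each move. Each move also adds about $\log t$ of new credit, because (3) never admits quite everything. At $\alpha=1/2$ nothing is lost in transit, and about $\sqrt{t/\log t}$ moves fit in the horizon.

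### 4.3 Finite buffers and stale DNS answers

The law (2) can bank unlimited idle time, which a real proxy cannot do. This is repaired by driving the decision with the actual queue, for example through the ramp
$$x_i=\min\Big\{1,\ \Big(\frac12-\frac{q_i}{2L_0}\Big)^+\Big\}.\tag{11}$$

DNS caching makes the effective admission fraction an average of past decisions. Suppose it is any convex combination of the values of (11) over the last $\tau$ time units, with $q(s)=q(0)$ for $s<0$. We have $|\dot q_i|\le G:=\max\{\bar A,\max_jT_j\}$, so the resulting policy is $(L_0+G\tau,0)$-greedy.

> **Theorem 4.5.** Assume (9) and $\kappa<\rho$, and put $\delta=1-\kappa/\rho$. Consider any $(L,0)$-greedy policy in the buffered model with $K\ge2(L+b)P/(\delta\underline p)$. For every $t$ and every schedule with buffer $b$,
> $$\sum_i\Big(d_i\int_0^tf_i+p_i\int_0^to_i\Big)\le\rho\big(D^*(t)+O^*(t)\big)+\frac{(L+2b)P}{\delta}.$$

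**Proof.** See Appendix A.3.

Here both sides pay for requests actually dropped, and the additive term does not grow with time. No stability condition links the delay to the slope of the ramp. A longer delay only increases the additive constant and the required buffer.

The theorem uses resource augmentation in the sense of [13], since the policy has larger buffers than the benchmark. For uniform prices the stated buffer size is linear in $N$. Queueing delay is bounded by $2K/T_i$ but is not charged.

### 4.4 Changing routes

Internet routes change, so we finally let an adversary choose the matrix as well as the demand. The maximum in the ratio then becomes a sum.

> **Theorem 4.6.** Take uniform prices with $p\ge1/\alpha$. Let $C(s)$ be any measurable family of correlation matrices with $C_{ii}(s)\ge\alpha$, used in both the dynamics and (5). For $t>1$, the heuristic (2) satisfies
> $$J(t)\le\big(1+(1-\alpha)p\big)\,\mathrm{OPT}(t)+\frac{Np}{\beta}\log t+p\bar A .$$
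> For $N\ge3$, no smaller factor is valid for (2) over this class, even with an $o(t)$ additive term.

**Proof.** See Appendix A.6.

## 5. Numerical Illustration

The table evaluates our formulas for uniform prices. It is not a simulation.

| Smallest self-correlation | Prices $p$ for which (2) is $1$-competitive | Ratio at $p=10$, fixed routing | Ratio at $p=10$, adversarial routing |
|---|---|---|---|
| 0.4 | none | 6 | 7 |
| 0.5 | $\{2\}$ | 5 | 6 |
| 0.6 | $[5/3,\,5/2]$ | 4 | 5 |
| 0.8 | $[5/4,\,5]$ | 2 | 3 |
| 0.9 | $[10/9,\,10]$ | 1 | 2 |

According to [1], the heuristic works well in practice at correlations of 60–80%. If every node lies in this range, it is asymptotically optimal for all $p\in[5/3,5/2]$. For $p\ge1/\alpha$ and fixed routing, coordination is needed to match the benchmark exactly when $p>1/(1-\alpha)$.

## 6. Conclusion

For linear costs under which self-overload does not pay, the greedy heuristic has the best competitive ratio of any local policy. When all self-correlations are at least one half, there is a range of prices for which it matches the centralized benchmark up to lower-order terms, under arbitrary bounded demand.

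We have not determined the best local ratio when (9) fails. Our theorems do not cover the strictly convex costs of [1] or the randomness of individual requests. It also remains open whether a local policy with bounded feedback delay can improve on the ratio of Theorem 4.6.

## Appendix

### A.1 Proof of Lemma 3.1

**Choice of $\ell$.** Define $\Gamma_{ik}=M_{ki}p_i/(M_{kk}p_k)$ for $k\ne i$, and $\Gamma_{ii}=0$. By (6), every column sum of $\Gamma$ is at most $1-\delta$. Hence $m=\Lambda\sum_{n\ge0}\Gamma^np$ is positive, solves $m=\Lambda p+\Gamma m$, and satisfies $\sum_im_i\le\Lambda P/\delta$. Set $\ell_i=m_i/(M_{ii}p_i)$. Then
$$M_{ii}\ell_i-\sum_{k\ne i}M_{ki}\ell_k=\Lambda,\qquad\quad\sum_iM_{ii}p_i\ell_i\le\frac{\Lambda P}{\delta}.\tag{12}$$

**Part (a).** For $0\le\lambda\le p$, condition (6) gives
$$-M_{kk}p_k\le-d_k\le(M\lambda)_k-d_k\le M_{kk}p_k .$$
By (12), the penalty in (7) is therefore at most $\Lambda P/\delta$. Taking $\lambda_i=p_i\mathbf 1\{e_i>0\}$ proves the lower bound. If $e\le0$, both terms in (7) are nonpositive.

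**Part (b).** Suppose $(M\lambda)_i<d_i$. Since $M_{ii}p_i\ge d_i$, we have $\lambda_i<p_i$. Raise $\lambda_i$ by a small $h>0$. The $i$-th penalty falls by $hM_{ii}\ell_i$, and for $k\ne i$ the $k$-th penalty rises by at most $hM_{ki}\ell_k$. By (12), the objective changes by at least $h(e_i+\Lambda)$. Maximality forces $e_i\le-\Lambda$.

Suppose instead that $(M\lambda)_i>d_i$. Since $\sum_{j\ne i}M_{ij}p_j\le d_i$, we have $\lambda_i>0$. Lowering $\lambda_i$ by a small $h$ changes the objective by at least $h(\Lambda-e_i)$. Hence $e_i\ge\Lambda$.

**Part (c).** As a function of $\lambda_i$, the total penalty is Lipschitz with constant
$$\sum_kM_{ki}\ell_k=2M_{ii}\ell_i-\Lambda\le H,$$
by (12). So the objective is strictly increasing in $\lambda_i$ if $e_i>H$, and strictly decreasing if $e_i<-H$. ∎

### A.2 Proof of Theorem 3.2

Apply Lemma 3.1 with $\Lambda=L+b$, and put $e=q-Q^*$. Since $V$ is Lipschitz, $V(e(\cdot))$ is absolutely continuous. Fix a time $s$ at which $e$ and $V(e(\cdot))$ are differentiable and the model equations and the greedy conditions hold. Almost every time qualifies. Let $\lambda$ be a maximizer at $e(s)$, and put $c=C(s)\lambda$.

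**Step 1: the derivative.** By (7), the function $u\mapsto V(e(u))-\lambda\cdot e(u)$ has a minimum at $u=s$. Thus
$$\frac{d}{ds}V(e)=\lambda\cdot\dot e=-\sum_ic_i(f_i-f_i^*)+\lambda\cdot(\iota-o-\iota^*+o^*).$$

If $K=\infty$, then $\iota=o=0$. Otherwise $H\le K-\Lambda$. In that case $\iota_i>0$ implies $e_i\le-K<-H$, so $\lambda_i=0$. Likewise $o_i>0$ implies $e_i\ge K-b>H$, so $\lambda_i=p_i$. In both cases,
$$\frac{d}{ds}V(e)\le-\sum_ic_i(f_i-f_i^*)-p\cdot o+p\cdot o^* .\tag{13}$$

**Step 2: a bound for each node.** We claim that
$$d_if_i-rd_if_i^*\le c_i(f_i-f_i^*)+\varepsilon\bar pA_i .\tag{14}$$
Lemma 3.1(b), the inequality $M\le C(s)$ and (8) give
$$e_i>-\Lambda\ \Rightarrow\ c_i\ge d_i,\qquad\quad e_i<\Lambda\ \Rightarrow\ c_i\le rd_i .$$
Also $0\le c_i\le\bar p$ and $d_i\le M_{ii}p_i\le\bar p$. There are three cases.

- *$|e_i|<\Lambda$.* Then $d_i\le c_i\le rd_i$, and (14) follows from $f_i,f_i^*\ge0$.
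- *$e_i\le-\Lambda$.* Then $q_i\le-L$, so $f_i\le\varepsilon A_i$ and $d_if_i\le c_if_i+\varepsilon\bar pA_i$. Adding $-rd_if_i^*\le-c_if_i^*$ gives (14).
- *$e_i\ge\Lambda$.* Then $q_i\ge L$, so $f_i-f_i^*\ge-\varepsilon A_i$. Since $r\ge1$ and $c_i\ge d_i$,
$$d_if_i-rd_if_i^*\le d_i(f_i-f_i^*)\le c_i(f_i-f_i^*)+(c_i-d_i)\varepsilon A_i .$$

**Step 3: integration.** Summing (14) over $i$ and adding (13) gives
$$\frac{d}{ds}V(e)+d\cdot f+p\cdot o\le r\,d\cdot f^*+p\cdot o^*+\varepsilon\bar p\bar A .$$
This inequality no longer involves $\lambda$, and we integrate it over $[0,t]$. Since $e(0)\le0$, we have $V(e(0))\le0$. Since $e_i\ge q_i-b$, Lemma 3.1(a) gives
$$V(e(t))\ge\sum_ip_iq_i(t)^+-bP-\frac{(L+b)P}{\delta}.$$
The theorem follows because $\delta\le1$. ∎

### A.3 Proofs of Theorems 4.1 and 4.5

Let $r\ge\rho$ and $r>\kappa$. Define $M_{ii}=C_{ii}$ and $M_{ij}=C_{ij}/r$ for $j\ne i$. By (9) and the definitions of $\rho$ and $\kappa$, this matrix satisfies (6) with $\delta=1-\kappa/r$. Moreover $M\le C\le rM$, which gives (8).

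Theorem 4.5 is now Theorem 3.2 with $r=\rho$ and $\varepsilon=0$.

For Theorem 4.1, take $K=\infty$, $b=0$, $L=(\log t)/\beta$, $\varepsilon=1/t$, and a schedule attaining $\mathrm{OPT}$. This yields (10). If $\kappa<\rho$, choose $r=\rho$. In general choose $r=\rho+\eta$ with $\eta=\sqrt{(\log t)/t}$. Then $r-\kappa\ge\eta$. Offloading everything shows that $\mathrm{OPT}(t)\le\bar p\bar At$, so the excess over $\rho\,\mathrm{OPT}(t)$ is $O(\eta t+\eta^{-1}\log t)=O(\sqrt{t\log t})$. ∎

### A.4 Proofs of Theorem 4.2 and Corollary 4.3

Consider an $r$-competitive local policy. For constant demand we have $J(t)\ge\mathrm{OPT}(t)$. If total demand exceeds total capacity, $\mathrm{OPT}(t)$ grows linearly. Hence $r\ge1$.

**Part (a).** Fix $i$. Let $A_i=1$ and $T_i=1$, and give every other node zero demand.

First let $T_j=1$ for all $j\ne i$. Then $\mathrm{OPT}=0$, so
$$\mathbb E\int_0^ty_i=t-o(t).\tag{15}$$

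Now let $T_j=\eta$ for all $j\ne i$. In both instances node $i$ has demand $1$, capacity $1$ and load $C_{ii}x_i$. For each seed it therefore makes the same decisions, and (15) still holds. Since $q_j^+\ge q_j$,
$$\mathbb EJ(t)\ge t\sum_{j\ne i}p_j(C_{ij}-\eta)-o(t).$$
Offloading everything gives $\mathrm{OPT}(t)\le d_it$. Letting $\eta\to0$ yields $r\ge\sum_{j\ne i}C_{ij}p_j/d_i$. As $i$ was arbitrary, $r\ge\rho$.

**Part (b).** Take $C_{11}=C_{22}=\alpha$, $C_{13}=C_{23}=1-\alpha$, $C_{33}=1$ and $T=(1,1,1-\alpha)$. Under demand $(1,0,0)$ we have $\mathrm{OPT}=0$, so (15) holds for node 1. Under demand $(0,1,0)$ it holds for node 2.

Neither of these nodes loads the other. Under demand $(1,1,0)$, each therefore behaves as it did alone, and $\mathbb Eq_3(t)=(1-\alpha)t-o(t)$. Offloading the demand of node 2 gives $\mathrm{OPT}(t)\le t$. Hence $r\ge(1-\alpha)p$.

**Corollary 4.3.** Sufficiency is Theorem 4.1. Necessity of the left inequality is Theorem 4.2(a).

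Suppose $C_{ii}p_i<d_i$. Give only node $i$ demand, with $A_i=2$, $T_i=C_{ii}$ and $T_j=2$ for $j\ne i$. Then (2) stays at $x_i=1/2$, and $J(t)=d_it$. Admitting everything gives $\mathrm{OPT}(t)\le C_{ii}p_it$, so the heuristic is not $1$-competitive. ∎

### A.5 Proof of Theorem 4.4

**Upper bound.** Here $\bar A=3N$ and $\mathrm{OPT}(t)\le3Nt$. Put $\eta=\sqrt{(\log t)/t}\le1$.

If $\alpha\ge1/2$, then (9) holds, $\rho=1$ and $\kappa\le(1-\alpha)/\alpha$. Taking $r=1+\eta$ in (10) gives
$$\mathcal R\le7N\sqrt{t\log t}+6N .$$
If $\alpha>1/2$, then $1-\kappa\ge2\alpha-1$, and taking $r=1$ gives
$$\mathcal R\le\frac{2N\log t}{2\alpha-1}+6N .$$

If $1/3\le\alpha<1/2$, apply (10) with overload price $1/\alpha\in(2,3]$ and $r=(1-\alpha)/\alpha+\eta\le3$. The trajectory of (2) does not depend on the prices. Raising the price from $2$ to $1/\alpha$ does not decrease $J$, and it multiplies $\mathrm{OPT}$ by at most $1/(2\alpha)$. At the original prices we obtain
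$$J(t)\le\frac r{2\alpha}\,\mathrm{OPT}(t)+\frac{9N\log t}{\eta}+9N .$$
Furthermore,
$$\frac r{2\alpha}-1=\frac{(1-2\alpha)(1+\alpha)}{2\alpha^2}+\frac\eta{2\alpha}\le6(1-2\alpha)+\frac32\eta .$$
This gives $\mathcal R=O(N\varphi)$.

If $\alpha<1/3$, it suffices to note that $J(t)\le6Nt$ and $\varphi\ge t/3$.

**Lower bound.** It is enough to treat three nodes. For general $N$, take $\lfloor N/3\rfloor\ge N/5$ disjoint copies, and leave the remaining nodes isolated and without demand.

*The ring.* Let $1/2\le\alpha\le1$ and $\gamma=(1-\alpha)/\alpha\in[0,1]$. With indices modulo 3, take $C_{ii}=\alpha$, $C_{i,i+1}=1-\alpha$ and $T_i=1$. Writing $z_i=y_i-1$, we have
$$\dot q_i=\alpha(z_i+\gamma z_{i-1}).\tag{16}$$

We prescribe a piecewise continuous $z$ and let $q$ solve (16) with $q(0)=0$. We then define the demands by $A_i=(1+z_i)(1+e^{q_i})$. The closed-loop equation for $q$ is Lipschitz in $q$, so under these demands the heuristic produces exactly this trajectory. We will maintain
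$$q_i\le0,\qquad-\frac1{1+e^{-q_i}}\le z_i\le\frac12 ,\tag{17}$$
which implies $1\le A_i\le3$.

The schedule $y^*=(1,1,1)$ is then admissible and causes no overload. Since $\sum_i\dot q_i=\sum_iz_i$,
$$J(t)-\mathrm{OPT}(t)\ge\int_0^t\sum_i(1-y_i)=-\sum_iq_i(t).\tag{18}$$

*One round.* Fix $g>0$, and start from $q=(-R,0,0)$ with $R\ge0$.

1. Set $z_1=z_2=0$ and $z_3=-1/(1+e^{-q_3})$ until $q_3=-g$. By (16), $\dot q_1=\gamma\dot q_3$ and $\dot q_2=0$. This phase lasts $(g+e^g-1)/\alpha\le4e^g$ and ends at $(-R-\gamma g,\,0,\,-g)$.
2. Set $z=(1/2,\,-\gamma/2,\,0)$ until $q_1=0$. Now $\dot q=(\alpha/2)(1,0,-\gamma^2)$. This phase lasts $2(R+\gamma g)/\alpha\le4(R+g)$ and ends at $(0,0,-R')$, where
$$R'=\gamma^2R+(1+\gamma^3)g .$$

Condition (17) holds in both phases. In the second, it holds at node 2 because $q_2=0$ and $\gamma\le1$.

*Many rounds.* Rotate the labels and repeat, starting from $R_0=0$. After $k$ rounds,
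$$g\sum_{j<k}\gamma^{2j}\le R_k\le2gk .$$
So $n$ rounds take time at most $4ne^g+4gn^2$. Choose $g=(\log t)/4$ and $n=\lfloor\sqrt{t/(2\log t)}\rfloor$. Once $t$ exceeds an absolute constant, the rounds finish by time $t$. Afterwards set $z=0$, which freezes $q$ and respects (17).

For $u\in(0,1]$,
$$\sum_{j<n}(1-u)^j\ge\frac{1-e^{-nu}}u\ge\frac12\min\Big\{n,\frac1u\Big\},$$
and for $u=0$ the sum equals $n$. Take $u=1-\gamma^2=(2\alpha-1)/\alpha^2\le4(2\alpha-1)$. Then (18) gives
$$J(t)-\mathrm{OPT}(t)\ge R_n\ge\frac{\log t}8\min\Big\{n,\frac1{4(2\alpha-1)}\Big\}.$$
This is the required bound for $\alpha\ge1/2$.

*The linear term.* Let $\alpha<1/2$. The ring with self-correlation $1/2$ belongs to the class, so $\mathcal R(\alpha,3,t)=\Omega(\sqrt{t\log t})$.

Now give only node 1 demand, with $A_1=T_1=1$, $C_{11}=\alpha$ and $C_{12}=1-\alpha$. Let the other rows of $C$ be identity rows. Then $\dot q_1\le-1/2$, so $1-x_1(s)\le e^{-s/2}$ and node 1 offloads at most $2$ in total. Hence
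$$J(t)\ge2(1-\alpha)(t-2)-2T_2t,\qquad\mathrm{OPT}(t)\le t .$$
Letting $T_2\to0$ gives $\mathcal R(\alpha,3,t)\ge(1-2\alpha)t-4$. Averaging the two lower bounds completes the proof for large $t_0$. ∎

### A.6 Proof of Theorem 4.6

**Upper bound.** The matrix $M=\alpha I$ satisfies (6) with $\delta=1$, and $M\le C(s)$. If $0\le\lambda\le p$ and $\alpha\lambda_i\le1$, then
$$(C(s)\lambda)_i\le\frac{C_{ii}(s)}\alpha+(1-C_{ii}(s))\,p\le1+(1-\alpha)p .$$
The last step uses $C_{ii}(s)\ge\alpha$ and $1/\alpha\le p$. Apply Theorem 3.2 with $r=1+(1-\alpha)p$, $K=\infty$, $b=0$, $L=(\log t)/\beta$ and $\varepsilon=1/t$.

**Lower bound.** Only node 1 has demand, and all other rows of $C(s)$ are identity rows. Let $C_{11}=T_1=\alpha$ and $T_3=1$, so that $\dot q_1=\alpha(A_1x_1-1)$. Fix $a>2$ and $\xi\in(1/2,1)$. Alternate between two phases, starting with the first.

- *Quiet phase.* Set $A_1=1$ and $C_{13}=1-\alpha$. Then $x_1$ increases towards $1$. Stop when $x_1=(1+\xi)/2$.
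- *Burst.* Set $A_1=a$ and $C_{12}=1-\alpha$. Then $\dot q_1\ge\alpha(a\xi-1)>0$ while $x_1\ge\xi$. Stop when $x_1=\xi$.

After the first phase, the motion of node 1 is periodic. Let $h$ and $w$ be the lengths of the burst and the quiet phase. Neither depends on $T_2$.

Over one period $q_1$ returns to its starting value. So node 1 admits $h+w$ out of a demand of $ah+w$, and it offloads $(a-1)h$. During the burst it admits at least $\xi ah$. Hence $q_2$ grows by at least $(1-\alpha)\xi ah-T_2(h+w)$ per period.

The benchmark can admit everything in quiet phases and offload everything in bursts, at a cost of $ah$ per period. Any valid factor is therefore at least
$$1-\frac1a+(1-\alpha)p\,\xi-\frac{pT_2(h+w)}{ah}.$$
Let $T_2\to0$, then $\xi\to1$ and $a\to\infty$. ∎
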